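\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\eps}{\varepsilon}

\title{The Typical Number of Local Minimizers and Critical Points in
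\texorpdfstring{$\ell_1/\ell_2$}{l1/l2} Minimization with
Proportionally Many Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical points of affine-constrained $\ell_1/\ell_2$ minimization
are counted for an $m\times n$ standard Gaussian matrix with
$m/n\to\delta\in(0,1)$ and noiseless data from a deterministic nonzero
signal. If $k\ge m$ and $k/n\to\theta<1$, then, with probability tending
to one, the number of critical points with $k$ nonzero entries is
$\exp(n\Sigma(\delta,\theta)+o(n))$. The rate $\Sigma$ is given by a
scalar variational formula, is strictly positive, and does not depend on
the signal. The case $k=m$ gives the number of local minimizers, and
$k>m$ gives the number of critical points with $k-m$ directions of
negative curvature. In particular, exponentially many sharp and
tilt-stable local minimizers remain at every sampling ratio in $(0,1)$,
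even when the signal is the unique global minimizer. The proof rests on a
sharp inequality for Gaussian integrals over a broken line and on a
weighted count whose variance tends to zero.
\end{abstract}

\section{Introduction}
Given $A\in\R^{m\times n}$ and the measurements $Ax^*\ne0$ of a signal
$x^*$, the ratio model of sparse recovery is
\begin{equation}\label{Eq_ratio}
 \min_{x\in\Delta}\ \Phi(x):=\frac{\norm x_1}{\norm x_2},
 \qquad \Delta:=\{x\in\R^n:Ax=Ax^*\}.
\end{equation}
Sufficient conditions for $x^*$ to be a local or global minimizer are
given by Rahimi et al.~\cite{RWDL}, Xu et al.~\cite{XNTW}, and Yu and
Huang~\cite{YH}. The same objective is used to find a sparse vector in a
subspace \cite{QSW}. Solving \eqref{Eq_ratio} globally is strongly
NP-hard \cite{TZZ}, and convergence results for practical methods, such
as those in \cite{WYRL}, concern critical points. It is therefore
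important to know what other critical points and local minimizers the
model has.

Tao and Zhang~\cite{TZ} show that local minimizers use linearly
independent columns of $A$, so that there are finitely many.
Liu and Lin~\cite{LL} characterize critical points and local minimizers
exactly. They prove that a critical point either is a sharp, tilt-stable
local minimizer or has a feasible ray of zero slope and negative
curvature, and they construct local minimizers that are not global.
Their results raise two questions. How many critical points of each kind
does a typical instance have? Do the nonglobal minimizers disappear once
the signal is sparse enough?

For smooth random landscapes, such questions are studied through the
Kac--Rice formula \cite{AW}. It gives the expected number of critical
points for spherical spin glasses \cite{ABC} and generalized linear
models \cite{MBB}. An expectation may be dominated by rare instances, so
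the typical number requires a further argument. Subag~\cite{Subag}
supplies one for pure spherical models by a second moment computation,
whereas the typical number in \cite{MBB} is obtained by the nonrigorous
replica method. For a nonsmooth empirical risk, Wang, D\'iaz, and
Jiang~\cite{WDJ} prove the existence of sharp spurious minimizers by
computing two moments of a selected family and applying the
Paley--Zygmund inequality.

This paper answers both questions for standard Gaussian matrices with
$m/n\to\delta\in(0,1)$. Let $\varphi$ and $\Psi$ be the standard normal
density and distribution function, and let
$\mathcal H(t):=-t\log t-(1-t)\log(1-t)$. For $\tau,\lambda\ge0$ and
$0\le c<1$, put $p:=1+\lambda^2+2c\lambda$ and
\begin{equation}\label{Eq_FG}
 F(\tau):=2\Psi(\tau)-1,\qquad
 G_c(\tau,\lambda):=\frac2{\sqrt p}\,
 e^{-(1-c^2)\tau^2/(2p)}\,
 \Psi\Bigl(\frac{(\lambda+c)\tau}{\sqrt p}\Bigr).
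\end{equation}
For $\delta\le\theta<1$, with $0\log0:=0$, define
\begin{equation}\label{Eq_Sigma}
\begin{aligned}
 \Sigma(\delta,\theta):={}&\mathcal H(\theta)+\theta\mathcal H(\delta/\theta)\\
 &+\max_{\tau>0,\,\lambda\ge0}\ \inf_{0\le c<1}
 \bigl\{(\theta-\delta)\log\lambda+\theta\log G_c(\tau,\lambda)
 +(1-\theta)\log F(\tau)\bigr\}.
\end{aligned}
\end{equation}
Let $N_k$ be the number of critical points of \eqref{Eq_ratio} with
exactly $k$ nonzero entries. Theorem~\ref{Th_main} states that, for
$k\ge m$, $k/n\to\theta<1$, and every sequence of deterministic nonzero
signals,
\[
 \frac1n\log N_k\longrightarrow\Sigma(\delta,\theta)>0
 \qquad\text{in probability}.
\]
The local minimizers have rate $\Sigma(\delta,\delta)$. Thus, at the
exponential scale, a one-sparse signal produces as many local minimizers
as a dense one, and no sampling ratio below one removes them. They
nevertheless form an exponentially small fraction of the critical points.

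The main new tool is Lemma~\ref{Lem_gauss}. The one-coordinate optimality
condition is a broken line in the plane. The lemma shows that its
Gaussian mass, optimized over the height of the line, is largest when the
Gaussian is centered. This inequality controls both the effect of the
signal and the correlation between two critical points, for all
$0<\delta\le\theta<1$. The general plan of comparing two moments follows
\cite{Subag}, and the use of weights in a second moment is familiar from
\cite{AP}. Here the weights are chosen so that the variance tends to zero.

Section~\ref{Sec_geometry} describes critical points by sign patterns.
Section~\ref{Sec_rate} proves the Gaussian inequality and analyzes
$\Sigma$. Sections~\ref{Sec_mean} and~\ref{Sec_typical} treat the
expected and the typical numbers, respectively.

\section{Variational Geometry of the Critical Points}\label{Sec_geometry}
Throughout, $A$ has independent $N(0,1)$ entries, $x^*\ne0$ is
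deterministic, and
\begin{equation}\label{Eq_regime}
 m/n\to\delta\in(0,1),\qquad k\ge m,\qquad k/n\to\theta\in[\delta,1).
\end{equation}
The dimension $n$ is assumed large. Put $d:=n-m$, $q:=m-1$,
$u:=x^*/\norm{x^*}_2$, and $\Sigma:=\Sigma(\delta,\theta)$. The letter
$C$ denotes positive constants depending only on $\delta$, $\theta$, and
previously fixed parameters. All estimates are uniform in $u$.

The Euclidean norm is written $\norm\cdot$, and
$\bar x:=x-\ip xu u$. For an index set $T$, the vector $x_T$ equals $x$
on $T$ and zero elsewhere, and $\R^T$ is the space of vectors supported
in $T$. For a matrix with $n$ columns, the subscript $T$ selects columns;
for a matrix with $n$ rows, it selects rows. Write
$\vol(Y):=\det(Y^\top Y)^{1/2}$, and let $P_H^\perp$ be the orthogonal
projection onto $\range(H)^\perp$. For a smooth map $P:\R^N\to\R^j$, the
symbol $\delta_0(P(z))\,dz$ denotes surface measure on the regular part
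of $\{P=0\}$, divided by the Jacobian $\det(P'P'^\top)^{1/2}$.

\subsection{Sign Patterns of Critical Points}
By \cite[Proposition 2.6]{LL}, a point $x\in\Delta$ is critical, in the
sense of the limiting subdifferential, if and only if
\begin{equation}\label{Eq_critical}
 y:=z-\frac{\norm x_1}{\norm x^2}\,x\in\range(A^\top)
 \quad\text{for some }z\in\partial\norm x_1.
\end{equation}
By \cite[Theorem 3.4, Proposition 3.7, and Corollary 3.10]{LL}, $x$ is a
local minimizer if and only if $\Phi'(x;h)>0$ for every nonzero
$h\in\ker(A)$. It is then sharp and tilt stable and has at most $m$
nonzero entries.

Rotate $\R^m$ so that $Au$ lies on the last coordinate axis, and let
$B\in\R^{q\times n}$ consist of the first $q$ rows of the rotated matrix.
These rows are independent $N(0,P_u^\perp)$ vectors. They are independent
of the last row, which is $\norm{Au}u$ plus another independent
$N(0,P_u^\perp)$ vector.

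Let $\mathcal S_k$ be the set of $\sigma\in\{-1,0,1\}^n$ with $k$ nonzero
entries. For $\sigma\in\mathcal S_k$ and $y\in\R^n$, the notation
\[
 T:=\supp(\sigma),\qquad x:=\sigma-y_T,\qquad
 \mathcal C_\sigma:=\{y:\sigma_iy_i<1\ (i\in T),\ |y_i|\le1\ (i\notin T)\}
\]
is used throughout, with primes or superscripts for a second pattern.

\begin{lemma}\label{Lem_patterns}
Almost surely, the following statements hold.
\begin{itemize}
\item[(i)] For each $\sigma\in\mathcal S_k$, exactly one
$y=y^\sigma\in\range(B^\top)$ satisfies $Bx=0$. Moreover,
$2N_k=\#\{\sigma\in\mathcal S_k:y^\sigma\in\mathcal C_\sigma\}$, and the
critical point associated with $\pm\sigma$ is a multiple of $x$.
\item[(ii)] A point other than $x^*$ is a local minimizer if and only if
it is a critical point with exactly $m$ nonzero entries.
\item[(iii)] At a critical point with $k>m$ nonzero entries, the feasible
directions within its support form a space of dimension $k-m$. Each
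nonzero such direction has zero slope and negative curvature.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The rows of $B_T$ have a covariance of rank at least $k-1\ge q$, so
$B_T$ has full row rank. For $y=B^\top w$, the equation $Bx=0$ reads
$B_TB_T^\top w=B\sigma$ and has one solution.

The vector $y$ in \eqref{Eq_critical} is orthogonal to $x$ and to
$\ker(A)$, hence to $u$. Thus $A$ may be replaced by $B$ in
\eqref{Eq_critical}. The resulting condition on $x\in\ker(B)$ is
invariant under nonzero scaling. With the normalization
$\norm x_1=\norm x^2$, it says that $y=y^\sigma\in\mathcal C_\sigma$ for
$\sigma=\sgn(x)$. This gives finitely many lines, all determined by $B$.
Almost surely none is orthogonal to the last row, so each meets $\Delta$
once.

(ii) A feasible $x\ne x^*$ almost surely has at least $m$ nonzero
entries, which proves necessity. Conversely, suppose that $x\ne x^*$ is
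critical with $|T|=m$. Then $A_T$ is invertible, so $u\notin\R^T$ and
$B_T$ has a nondegenerate law. For $i\notin T$, the coordinate
$y_i^\sigma$ is a rational function of $B$ that vanishes when $B_T$ has
full rank and $B\sigma=0$. Hence $|y_i^\sigma|\ne1$ almost surely. For
nonzero $h\in\ker(A)$, it follows that
$\norm x\,\Phi'(x;h)=\sum_{i\notin T}(|h_i|-y_ih_i)>0$.

(iii) The matrix $A_T$ has rank $m$, and
$\norm x\,\Phi'(x;h)=\ip yh=0$ for $h\in\ker(A)\cap\R^T$. A nonzero
feasible direction of zero slope has negative curvature by
\cite[Remark 2.5]{LL}.
\end{proof}

\subsection{Geometry of the Orthogonality Constraints}
For $r\in\{1,2\}$ and fixed patterns $\sigma^1,\dots,\sigma^r$, write
\[
 Y:=[y^1,\dots,y^r],\qquad X:=[x^1,\dots,x^r],\qquad H:=[u,X].
\]
The solutions in Lemma~\ref{Lem_patterns} satisfy $H^\top Y=0$. The next
two lemmas allow integrals over this set to be bounded by volumes.

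\begin{lemma}\label{Lem_transversal}
At a zero of $Y\mapsto H^\top Y$, the smallest singular value of its
derivative is at least $s_{\min}(H)^2/(C(\norm H+\norm Y))$.
\end{lemma}
\begin{proof}
For $\Omega\in\R^{(r+1)\times r}$, the gradient of
$\ip\Omega{H^\top Y}$ in $y^j$ is $v=h-w_{T_j}$. Here $h$ is the $j$th
column of $H\Omega$, and $w\in\range(Y)$ satisfies
$\norm w\le\norm Y\norm\Omega$. Since $\ip hw=0$ and $h=v$ outside $T_j$,
\[
 \norm h^2=\ip hv-\ip v{w_{T_j^c}}\le\norm v\,(\norm h+\norm w).
\]
Summing over $j$ proves the assertion.
\end{proof}

\begin{lemma}\label{Lem_thicken}
Let $P:\R^N\to\R^j$ be polynomial of degree at most four, with $N\le2n$
and $j\le6$. Suppose that its Jacobian is at least $\iota>0$ on a Borel
set $E\subseteq\{P=0\}$. Let $g,\tilde g\ge0$ satisfy
$g(z)\le\tilde g(z')$ whenever $z\in E$ and $\norm{z-z'}\le\varrho$. Then
\[
 \int_Eg\,\delta_0(P)\,dz\le n^C\iota^{-1}\varrho^{-j}\int\tilde g\,dz.
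\]
\end{lemma}
\begin{proof}
By B\'ezout's theorem, a translate of a coordinate $j$-plane meets $E$
transversally in at most $4^j$ points. Project onto all coordinate
$(N-j)$-planes. The area formula shows that the surface measure of $E$ in
any ball of radius $\varrho$ is at most
$\binom Nj4^jv_{N-j}\varrho^{N-j}$, where $v_N$ is the volume of the unit
ball of $\R^N$. Bound $g(z)$ by the average of $\tilde g$ over the ball
about $z$, interchange the integrals, and use $v_{N-j}/v_N\le n^C$.
\end{proof}

\section{A Gaussian Inequality and the Growth Rate}\label{Sec_rate}
Let $Q_c(s,t):=s^2+t^2-2cst$. For $\lambda\ge0$, $0\le c<1$, and
$\kappa>0$, define
\[
 f(\tau;a,b):=\frac1{\sqrt{2\pi}}\int_{-\tau}^{\tau}e^{-Q_c(-a,\,t-b)/2}dt
 +\frac\kappa{\sqrt{2\pi}}\int_\R
 e^{-Q_c(s-a,\,\tau\sgn(s)-\lambda s-b)/2}ds.
\]
This is a weighted Gaussian mass of the graph of
$s\mapsto\tau\partial|s|-\lambda s$, with center $(a,b)$. Completing the
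square gives $f(\tau;0,0)=F(\tau)+\kappa G_c(\tau,\lambda)$.

\subsection{Optimality of the Centered Gaussian}
\begin{lemma}\label{Lem_gauss}
The function $\tau\mapsto f(\tau;0,0)$ has exactly one stationary point
$\tau_0>0$. The point $(\tau_0,0,0)$ is the unique maximizer of $f$ on
$[0,\infty)\times\R^2$. The maximum $M$ satisfies $M\ge1$ and
$M>\kappa/(1+\lambda)$.
\end{lemma}
\begin{proof}
Since $Q_c(s,t)=(1-c^2)s^2+(t-cs)^2$, a linear substitution reduces the
first two assertions to $c=0$. It replaces $\lambda$ by
$(\lambda+c)/\sqrt{1-c^2}$ and $\kappa$ by $\kappa/\sqrt{1-c^2}$.

Let $c=0$, $\omega:=(1+\lambda^2)^{-1/2}$, and $R:=\varphi/\Psi$. Then
$R'(z)=-R(z)(z+R(z))$ lies in $(-1,0)$. Indeed, $z+R(z)$ and $1+R'(z)$
are the mean and variance of $N(z,1)$ conditioned to be positive. Put
\[
 g(a,\beta):=\int_0^\infty\varphi(s-a)e^{-(\beta-\lambda s)^2/2}ds
 =\frac{\omega e^{-a^2/2}\varphi(\beta)}{R(z)},
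 \qquad z:=\omega(a+\lambda\beta).
\]
With $b_1:=\tau-b$ and $b_2:=\tau+b$,
\[
 f=e^{-a^2/2}\bigl(\Psi(b_1)+\Psi(b_2)-1\bigr)
 +\kappa g(a,b_1)+\kappa g(-a,b_2).
\]
This expression will be maximized over all $(a,b_1,b_2)\in\R^3$.

Set $K:=\lambda/\omega+1/(\kappa\omega^3)$. Differentiation gives
\begin{equation}\label{Eq_beta}
 \partial_\beta\bigl(e^{-a^2/2}\Psi(\beta)+\kappa g(a,\beta)\bigr)
 =\kappa\omega^2g(a,\beta)\bigl(KR(z)+\lambda a-\beta\bigr).
\end{equation}
The last factor decreases strictly in $\beta$ from $+\infty$ to
$-\infty$. Let $\beta(a)$ be its zero. For fixed $a$, the unique
maximizer is $b_1=\beta(a)$, $b_2=\beta(-a)$. Adding the two defining
equations shows that $b_1+b_2>0$. Implicit differentiation yields
\[
 \beta'(a)=\frac{\lambda+K\omega R'(z)}{1-K\omega\lambda R'(z)}
 >\frac{\lambda-K\omega}{1+K\omega\lambda}=-\frac1{\kappa+\lambda},
\]
because the first quotient increases with $R'(z)>-1$. Therefore
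\begin{equation}\label{Eq_midpoint}
 \frac{b_2-b_1}2<\frac a{\kappa+\lambda}\qquad(a>0).
\end{equation}

Let $\bar f(a)$ be the maximum over $b_1,b_2$; it is even in $a$.
Shifting the variable of integration in $g$ gives
$(\partial_a+\lambda\partial_\beta)g=e^{-a^2/2}\varphi(\beta)$. By
\eqref{Eq_beta}, this implies
$\kappa\,\partial_ag=(\kappa+\lambda)e^{-a^2/2}\varphi(\beta)$ at
$\beta=\beta(a)$. Consequently,
\[
 e^{a^2/2}\bar f'(a)
 =-a\int_{-b_1}^{b_2}\varphi(t)\,dt
 +(\kappa+\lambda)\bigl(\varphi(b_1)-\varphi(b_2)\bigr)
 =\int_{-b_1}^{b_2}\bigl((\kappa+\lambda)t-a\bigr)\varphi(t)\,dt.
\]
The mean of a standard normal variable restricted to an interval lies
between zero and the midpoint of that interval. Thus
\eqref{Eq_midpoint} gives $\bar f'(a)<0$ for $a>0$. The unique maximizer
is $a=0$, $b_1=b_2=\beta(0)=:\tau_0$. By \eqref{Eq_beta}, $\tau_0$ is
also the only stationary point of $f(\cdot;0,0)$.

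For general $c$, the bounds on $M$ follow from $F(\infty)=1$ and
$G_c(0,\lambda)=p^{-1/2}\ge1/(1+\lambda)$.
\end{proof}

\subsection{The Variational Formula}
Given $(\tau,\lambda,c)$, define two laws for a pair $(\xi,\eta)$. Under
$\pi_1$, $\eta=\tau\sgn(\xi)-\lambda\xi$ and $\xi$ has density
$e^{-Q_c(\xi,\eta)/2}/(\sqrt{2\pi}\,G_c)$. Under $\pi_0$, $\xi=0$ and
$\eta$ is standard normal conditioned on $[-\tau,\tau]$. Both laws are
symmetric and have Gaussian tails. Their expectations are denoted by
$\E_1$ and $\E_0$.

\begin{lemma}\label{Lem_saddle}
The following statements hold.
\begin{itemize}
\item[(i)] There are continuous functions $c(\lambda)\in[0,1)$ and
$\kappa(\lambda)>0$ on $[0,\infty)$ for which the corresponding maximum
$M$ satisfies
\begin{equation}\label{Eq_dual}
 \theta\mathcal H(\delta/\theta)+(\theta-\delta)\log\lambda
 +\log M-\theta\log\kappa\le\Sigma.
\end{equation}
\item[(ii)] The maximum and infimum in \eqref{Eq_Sigma} are attained at a
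point with $\tau,\lambda>0$ and
\begin{equation}\label{Eq_moments}
 \E_1\xi\eta=0,\qquad\theta\,\E_1\xi^2=\delta,\qquad
 \theta\,\E_1\eta^2+(1-\theta)\E_0\eta^2=1-\delta.
\end{equation}
\item[(iii)] $\Sigma>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h(\lambda,c):=\max_{\tau>0}\{\theta\log G_c+(1-\theta)\log F\}$. The
objective tends to $-\infty$ at both ends, locally uniformly in
$(\lambda,c)$. At a maximizer, put $\kappa:=\theta F/((1-\theta)G_c)$.
This maximizer is stationary for $F+\kappa G_c$, so it equals $\tau_0$.
Lemma~\ref{Lem_gauss} and the inequality
$(\kappa G_c/\theta)^\theta(F/(1-\theta))^{1-\theta}\le F+\kappa G_c$
show that it is unique and that
\begin{equation}\label{Eq_Mh}
 \log M-\theta\log\kappa=\mathcal H(\theta)+h(\lambda,c).
\end{equation}
Hence it depends continuously on $(\lambda,c)$, and the envelope theorem
gives
\[
 \partial_ch=\theta\,\E_1\xi\eta,\qquad
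 \partial_\lambda h=\theta\,\E_1(\xi\eta-c\xi^2).
\]

The function $h$ is strictly convex in $c$, because $\log G_c$ is. By
\eqref{Eq_FG}, the quantity $h+(\theta/2)\log p-\theta\log2$ tends to
zero as $c\uparrow1$. It is at most
$\max_\tau\{-\theta(1-c^2)\tau^2/(2p)+(1-\theta)\log F\}$, so its
quotient by $1-c$ tends to $-\infty$. Thus $h(\lambda,c)<h(\lambda,1-)$
for $c$ near one. It follows that $h(\lambda,\cdot)$ has a unique
minimizer $c(\lambda)\in[0,1)$, which is continuous by convexity.

Put $\Theta(\lambda):=(\theta-\delta)\log\lambda+h(\lambda,c(\lambda))$,
so that $\Theta'=(\theta-\delta)/\lambda+\partial_\lambda h$. Since
$G_c\le2/\lambda$, $\Theta$ tends to $-\infty$ at infinity. If
$\theta>\delta$, it also does so at zero. If $\theta=\delta$ and
$\lambda=0$, then $\xi\eta=\tau|\xi|$, so $c(0)=0$ and $\Theta'(0)>0$.
Hence $\Theta$ has a maximizer $\lambda>0$.

At this point $\partial_ch=0$. This is clear if $c(\lambda)>0$. If
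$c(\lambda)=0$, it follows from $\partial_ch\ge0$ and
$0=\Theta'=(\theta-\delta)/\lambda+\partial_ch$. By convexity,
$c(\lambda)$ therefore attains the infimum in \eqref{Eq_Sigma} at the
corresponding $(\tau,\lambda)$. At any other $(\tau,\lambda)$, that
infimum is at most $\Theta(\lambda)$. Thus
$\Sigma=\mathcal H(\theta)+\theta\mathcal H(\delta/\theta)+\max\Theta$,
and \eqref{Eq_Mh} proves (i).

Stationarity in $c$ and $\lambda$ gives $\E_1\xi\eta=0$ and
$\theta c\lambda\,\E_1\xi^2=\theta-\delta$. Integration by parts gives
$(1+c\lambda)\E_1\xi^2-(\lambda+c)\E_1\xi\eta=1$, and hence
$\theta\,\E_1\xi^2=\delta$. Since $\tau F'/F=1-\E_0\eta^2$, stationarity
in $\tau$ reads
\[
 \theta\,\E_1\bigl[(c\xi-\eta)(\eta+\lambda\xi)\bigr]
 +(1-\theta)(1-\E_0\eta^2)=0.
\]
This yields the last identity in (ii).

Finally, Lemma~\ref{Lem_gauss} gives
$\log M-\theta\log\kappa>-\theta\log(1+\lambda)$. Taking
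$\lambda=(\theta-\delta)/\delta$ in \eqref{Eq_dual} proves (iii).
\end{proof}

These scalar results give a volume estimate that is uniform over all
centers. For $\eps_1,\eps_2>0$, set
\[
 \mathcal D(\eps_1,\eps_2):=\binom km(2\pi e)^{-n/2}\eps_1^{-m}\eps_2^{-d}.
\]
For $a,b\in\R^n$, let $\mathcal V(\eps_1,\eps_2;a,b)$ be
$\mathcal D(\eps_1,\eps_2)$ times the sum, over $\sigma\in\mathcal S_k$,
of the volume of the set of $y\in\R^n$ with
$\dist(y,\mathcal C_\sigma)\le n^{-2}\min\{\eps_1,\eps_2\}$ and
\begin{equation}\label{Eq_region}
 \norm{x-a}\le\sqrt m\,\eps_1,\qquad\norm{y-b}\le\sqrt d\,\eps_2,\qquad
 |\ip{x-a}{y-b}|\le\eps_1\eps_2.
\end{equation}

\begin{lemma}\label{Lem_volume}
Let $\lambda:=\eps_1/\eps_2$. The following bounds are uniform in all
arguments of $\mathcal V$.
\begin{itemize}
\item[(i)] $\mathcal V\le C\,6^n\min\{\lambda^{k-m},\lambda^{-m}\}$.
\item[(ii)] $\mathcal V\le e^{n\Sigma+o(n)}$.
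\item[(iii)] For each $\eps>0$ there is $\gamma>0$ such that
$\mathcal V\le e^{n(\Sigma-\gamma)+o(n)}$ whenever
$\eps_1,\eps_2\in[\eps,1/\eps]$ and
$|a_i|+|b_i|\in[\eps,1/\eps]$ for at least $\eps n$ indices $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau:=1/\eps_2$, $s:=x/\eps_1$, and $t:=y/\eps_2$. Then
$t_i=\tau\sigma_i-\lambda s_i$ on $T$, and
$dy=\eps_1^m\eps_2^d\lambda^{k-m}ds_T\,dt_{T^c}$. For $c\in[0,1)$, the
indicator of \eqref{Eq_region} is at most
\[
 e^{n/2+1}\prod_i
 \exp\bigl(-\tfrac12Q_c(s_i-a_i/\eps_1,\,t_i-b_i/\eps_2)\bigr).
\]
Multiply by $\kappa^{|T|-k}$ and sum over all patterns in
$\{-1,0,1\}^n$. The result factors over the coordinates. The enlargement
of $\mathcal C_\sigma$ adds at most
$n^{-2}(1+\kappa\min\{1,1/\lambda\})\le3Mn^{-2}$ to each factor. Hence
\[
 \mathcal V\le e\binom km\lambda^{k-m}\kappa^{-k}
 \prod_{i=1}^n\bigl(f(\tau;a_i/\eps_1,b_i/\eps_2)+3Mn^{-2}\bigr),
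\]
where $f\le M$ by Lemma~\ref{Lem_gauss}. The choice $c=0$,
$\kappa=\sqrt{1+\lambda^2}$ has $M\le3$ and proves (i). This also proves
(ii) for $\lambda\ge7^{1/\delta}$. For smaller $\lambda$, use the
continuous choices in Lemma~\ref{Lem_saddle}(i). Under the assumptions of
(iii), uniqueness of the maximizer and compactness bound $f/M$ away from
one for at least $\eps n$ factors.
\end{proof}

\section{Expected Number of Critical Points}\label{Sec_mean}
\subsection{One- and Two-Point Densities}
Let $\Gamma\in\R^{n\times(q-r)}$ have independent $N(0,P_H^\perp)$
columns, let $J(a):=\int_0^\infty t^{a-1}e^{-t^2/2}dt$, and define
\[
 D_r:=\E\prod_{j=1}^r\vol\bigl([Y,\Gamma]_{T_j}\bigr)^2,\qquad
 K_r:=(2\pi)^{-r(n-1-r)/2}\prod_{i=0}^{r-1}\frac{J(d+r-i)}{J(q-i)}.
\]

\begin{lemma}\label{Lem_density}
Let $r\in\{1,2\}$ and $\sigma^1,\dots,\sigma^r\in\mathcal S_k$. On the
set where $H$ has full column rank, the matrix
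$Y=[y^{\sigma^1},\dots,y^{\sigma^r}]$ almost surely has rank $r$, and its
law is
\[
 \rho_r(Y)\,\delta_0(H^\top Y)\,dY,\qquad
 \rho_r:=K_r\vol(H)^{r-q}\vol(Y)^{-d-r}D_r.
\]
\end{lemma}
\begin{proof}
The event $Y=0$ requires $B\sigma^1=0$ with $\sigma^1\notin\spn\{u\}$,
and has probability zero. For $r=2$, the matrices $Y$ of rank one form a
set of dimension $n+1$. For each of them, the conditions $BX=0$ and
$\range(Y)\subseteq\range(B^\top)$ have codimension at least
$2q+(n-3-q)>n+1$ in $B$. This proves the rank assertion.

The affine map $\mathcal F(Y,W):=(BX,B^\top W-Y)$, with
$W\in\R^{q\times r}$, has Jacobian
$\mathcal J:=\prod_j\det(B_{T_j}B_{T_j}^\top)>0$. Let $g$ be continuous
with compact support in the set where $H,Y,W$ have full rank. For a
compactly supported approximate identity $\chi_\eps$, change of variables
and bounded convergence give
\[
 \E\,g(\mathcal F^{-1}(0))=\lim_{\eps\downarrow0}
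 \int g(Y,W)\,\E\bigl[\mathcal J\chi_\eps(\mathcal F(Y,W))\bigr]dY\,dW.
\]
The linear map
$(Z_1,Z_2)\mapsto(Z_1,\,H^\top Z_2-[0,Z_1]^\top W,\,P_H^\perp Z_2)$ has
Jacobian $\vol(H)^r$. It sends $\mathcal F$ to
\[
 \bigl(BX,\ -H^\top Y,\ P_H^\perp B^\top W-P_H^\perp Y\bigr).
\]
The first and third components are independent nondegenerate Gaussian
vectors. The second is deterministic and is a submersion at its zeros, by
Lemma~\ref{Lem_transversal}. The limit is therefore the integral of
$g\,\delta_0(H^\top Y)$ against
\[
 \vol(H)^r\cdot\frac{\vol(H)^{-q}}{(2\pi)^{rq/2}}\cdot
 \frac{\exp\bigl(-\frac12\operatorname{tr}((W^\top W)^{-1}Y^\top Y)\bigr)}
 {\bigl((2\pi)^{r/2}\vol(W)\bigr)^{n-1-r}}\cdot
 \E[\mathcal J\mid\mathcal F=0].
\]
Let $W_\perp$ be an orthonormal basis of $\range(W)^\perp$. Given
$\mathcal F=0$, the matrix $B^\top[W,W_\perp]$ has the law of
$[Y,\Gamma]$. The conditional expectation is thus $\vol(W)^{-2r}D_r$.

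To integrate over $W$, substitute $W=Z(Z^\top Z)^{-1}(Y^\top Y)^{1/2}$,
with Jacobian $\vol(Y)^q\vol(Z)^{-2q}$. The factors involving $W$ give
\[
 \vol(Y)^{-d-r}\int\vol(Z)^{d+r-q}e^{-\norm Z_F^2/2}dZ.
\]
For a standard Gaussian $Z$, $\vol(Z)$ is a product of independent chi
variables with $q,\dots,q-r+1$ degrees of freedom. Their moments give
$K_r$.
\end{proof}

Put $\Lambda_r:=(k-1-r)!/(k-m)!$. Stirling's formula yields
\begin{equation}\label{Eq_constants}
 K_1\Lambda_1m^{-m/2}d^{-d/2}=n^{O(1)}\binom km(2\pi e)^{-n/2},\qquad
 \frac{K_2}{K_1^2}\sim2\pi\sqrt{md}.
\end{equation}
Suppose that $H^\top Y=0$ and that each $Y_{T_j}$ has rank $r$; otherwise
$D_r=0$ or $Y$ carries no mass. Let $E_j$ be the orthogonal complement of
$x^j$ and $Y_{T_j}$ in $\R^{T_j}$. Take an orthonormal basis of
$\range(H)\cap(x^j)^\perp$, and let $\Xi_j$ be the $r\times r$ Gram
matrix of its projections onto $E_j$.

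\begin{lemma}\label{Lem_det}
For $r=1$,
\begin{equation}\label{Eq_D1}
 D_1=\Lambda_1\norm{y_T}^2\Bigl(1-\frac{m-2}{k-2}\,\Xi_1\Bigr),\qquad
 1-\Xi_1=\frac{\norm x^2}{\norm{\bar x}^2}
 \Bigl(\norm{u_{T^c}}^2+\frac{\ip u{y_T}^2}{\norm{y_T}^2}\Bigr).
\end{equation}
For $r=2$, $D_2\le n^2\Lambda_2^2\vol(Y_{T_1})^2\vol(Y_{T_2})^2$. If
$|T_1\cap T_2|=\theta^2n+o(n)$, the factor $n^2$ may be replaced by
\begin{equation}\label{Eq_D2}
 (1-\delta)^{-2}\prod_{j=1}^2\det\bigl(I_2-(\delta/\theta)\Xi_j\bigr)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Gamma=P_H^\perp\Gamma_0$, where $\Gamma_0$ is standard Gaussian
with $l:=q-r$ columns, and diagonalize
\[
 P_H^\perp P_{E_j}P_H^\perp=\sum_{i=1}^{k-1-r}\nu_iv_iv_i^\top.
\]
Of the numbers $\nu_i$, $r$ are the eigenvalues of $I_r-\Xi_j$ and the
others equal one. The Cauchy--Binet formula gives
\[
 \vol([Y,\Gamma]_{T_j})^2=\vol(Y_{T_j})^2
 \sum_{|I|=l}\nu_I\det\bigl((\Gamma_0^\top v_i)_{i\in I}\bigr)^2,
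 \qquad\nu_I:=\prod_{i\in I}\nu_i.
\]
Each squared determinant has mean $l!$, and
$l!\binom{k-1-r}l=\Lambda_r$. Averaging $\nu_I$ over $I$ gives the first
formula in \eqref{Eq_D1}. The second follows from the definition of $E_1$.

Let $r=2$. The vectors in $\R^{T_1\cap T_2}$ orthogonal to $H$ and $Y$
are fixed by both operators. Use the same basis of this space in both
diagonalizations. The vectors in $\R^{T_1\setminus T_2}$ orthogonal to
$H$ and $Y$ are fixed by the first operator and annihilated by the
second, and symmetrically for $T_2\setminus T_1$. Include bases of these
spaces as well. At most seven further vectors remain on each side.

Suppose that $I$ and $I'$ have nonzero weights and share $t$ vectors of
the common basis, and put $t':=\min\{t+7,l\}$. Each determinant has
$l-t'$ columns independent of all other columns of both determinants.
Integrate these columns and apply the Cauchy--Schwarz inequality to the
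two remaining squared volumes. The expected product of the squared
determinants is then at most
\[
 (l!)^2\prod_{i=0}^{t'-1}\frac{l-i+2}{l-i}
 =(l!)^2\frac{(l+1)(l+2)}{(l-t'+1)(l-t'+2)}\le n^2(l!)^2.
\]
This proves the general bound. If $|T_1\cap T_2|=\theta^2n+o(n)$ and
$I,I'$ are independent and uniform, hypergeometric concentration gives
$t/l=\delta+o(1)$ with probability $1-o(n^{-2})$. Moreover, the average
of $\nu_I$ is $\det(I_2-(\delta/\theta)\Xi_j)+o(1)$. This proves
\eqref{Eq_D2}.
\end{proof}

\subsection{The Upper Bound}
The \emph{scale} of a number $t>0$ is the smallest integer power of
$1+1/n$ that is at least $(1+1/n)t$.

\begin{proposition}\label{Prop_upper}
Under \eqref{Eq_regime}, $\E N_k\le e^{n\Sigma+o(n)}$.
\end{proposition}
\begin{proof}
Discard the solutions with $x\in\spn\{u\}$ and the patterns at distance
less than $1/2$ from $\pm\sqrt k\,u$. This removes at most four patterns.
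A remaining solution $y\in\mathcal C_\sigma$ satisfies
\[
 \norm x_1=\norm x^2\ge1,\qquad\norm x^2+\norm{y_T}^2=k,\qquad
 \norm y^2\le n,\qquad\max\{\norm{\bar x},\norm y\}\ge1/8.
\]
The Jacobian of $y\mapsto(\ip uy,\ip xy)$ is $\norm{P_u^\perp v}$, where
$v:=x-y_T$ has norm $\sqrt k$. It is at least $n^{-2}$. Otherwise
$\norm{y_T}^2=-\ip vy\le n^{-3/2}$, and
$\sigma=v+2y_T=\pm\sqrt k\,u+o(1)$ would have been discarded.

Classify the solutions by the scales $\eps_1$ of $\norm{\bar x}/\sqrt m$
and $\eps_2$ of $\norm y/\sqrt d$. Put $\lambda:=\eps_1/\eps_2$ and
$\varrho:=n^{-2}\min\{\eps_1,\eps_2\}$. By \eqref{Eq_constants} and
\eqref{Eq_D1},
\[
 \rho_1\le n^C\eps_1^2\,w(\eps_1)\,\mathcal D(\eps_1,\eps_2),\qquad
 w(\eps_1):=
 \begin{cases}
 1,&k>m,\\
 \sum_{i:\,|u_i|\le\sqrt m\,\eps_1}u_i^2/\eps_1^2,&k=m.
 \end{cases}
\]
For $k=m$, this uses $|\ip u{y_T}|\le\norm{u_{T^c}}\norm y$ and
$\norm{u_{T^c}}\le\dist(u,\spn\{x\})\le\norm{\bar x}$.

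The relation $\norm x_1=\norm x^2\ge1$ places $\ip xu$ within
$C\sqrt n\,\norm{\bar x}$ of $\pm\norm u_1$. Rounding $\ip xu$ to a
multiple $t$ of $\varrho$ therefore leaves at most $n^C(1+\lambda)$
values. Since $\ip{\bar x}y=0$, every point within $\varrho$ of $y$
satisfies \eqref{Eq_region} with $a=tu$ and $b=0$. By
Lemmas~\ref{Lem_density} and~\ref{Lem_thicken}, the expected number of
solutions in a class is at most
\[
 n^C(1+\lambda)^3\,w(\eps_1)\sup_a\mathcal V(\eps_1,\eps_2;a,0).
\]

Since $\max\{\eps_1,\eps_2\}\in[1/(8\sqrt n),C]$, each $\lambda$ occurs
in at most $n^C$ classes. Also $w\le n^2$. The classes with
$e^{-n^2}\le\lambda\le n$ contribute at most $e^{n\Sigma+o(n)}$ by
Lemma~\ref{Lem_volume}(ii). Those with $\lambda>n$ contribute $o(1)$ by
Lemma~\ref{Lem_volume}(i), and so do those with $\lambda<e^{-n^2}$ if
$k>m$. If $k=m$, the sum of $w(\eps_1)$ over all scales consists of at
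most $n$ geometric series and is at most $n^C$.
Lemma~\ref{Lem_volume}(ii) then bounds the remaining classes.
\end{proof}

\section{Typical Number of Critical Points}\label{Sec_typical}
The lower bound is obtained from a weighted count whose mean tends to one
and whose variance tends to zero. Fix $(\tau,\lambda,c)$ as in
Lemma~\ref{Lem_saddle}(ii).

\subsection{A Weighted Count}
Let $S_0$ index the $\ell:=\lceil n^{3/4}\rceil$ largest entries of $u$
in absolute value. Then
\begin{equation}\label{Eq_block}
 \norm{u_{S_0^c}}_\infty\le\ell^{-1/2},\qquad
 \norm{u_{S_0^c}}\le n^{-1/4}\norm{u_{S_0}}_1.
\end{equation}
This block will absorb the constraint $\ip uy=0$.

A \emph{reference sample} is drawn as follows. Choose a uniform
$k$-subset $T$ of $S_0^c$. Draw the pairs $(\xi_i,\eta_i)$ independently,
from $\pi_1$ on $T$ and from $\pi_0$ on $S_0^c\setminus T$, and set them
to zero on $S_0$. Draw $g$ uniformly from the ball of radius $1/2$ in
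$\R^{S_0}\cap u^\perp$. With $\zeta:=\ip\xi\eta/\norm\xi^2$, put
\[
 \sigma:=\sgn(\xi),\qquad
 y:=\frac{\eta-\zeta\xi}\tau
 -\frac{\ip u{\eta-\zeta\xi}}{\tau\norm{u_{S_0}}_1}\sgn(u_{S_0})+g.
\]
Then $x=(\lambda+\zeta)\xi/\tau$ and $\ip uy=\ip xy=0$. By
\eqref{Eq_moments}, $s_1^2:=\E\norm\xi^2\sim m$ and
$s_2^2:=\E\norm\eta^2\sim d$. Let $\mathcal A$ be the event that
\begin{itemize}
\item[(a)] $\norm\xi^2$, $\norm\eta^2$, and $\ip\xi\eta$ are within
$n^{0.6}$ of $s_1^2$, $s_2^2$, and $0$, respectively;
\item[(b)] $\norm\xi_\infty\le n^{0.1}$ and
$|\ip u\xi|+|\ip u\eta|\le n^{0.1}\norm{u_{S_0^c}}$;
\item[(c)] the empirical distribution function of $(\xi_i)_{i\in T}$ is
uniformly within $n^{-0.1}$ of its mean;
\item[(d)] $\norm{u_{T^c}}^2\ge(1-\theta)/2$.
\end{itemize}
Independence, Gaussian tails, and \eqref{Eq_block} give
$\Prob(\mathcal A)\to1$. On $\mathcal A$, $\zeta=O(n^{-0.4})$ and the
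coefficient of $\sgn(u_{S_0})$ is $O(n^{-0.15})$. Hence
\begin{equation}\label{Eq_typical}
 y\in\mathcal C_\sigma,\qquad\norm{y_{S_0}}^2=O(n^{0.45}),\qquad
 \norm{\bar x}\sim\frac\lambda\tau\sqrt m,\qquad
 \norm y\sim\frac{\sqrt d}\tau.
\end{equation}
Let $\mu_\sigma(y)$ be the density of $(\sigma,y)$ on $\mathcal A$ with
respect to $\delta_0(\ip uy,\ip xy)\,dy$, and define
\[
 Z:=\sum_{\sigma\in\mathcal S_k}\omega_\sigma(y^\sigma),\qquad
 \omega_\sigma:=\mu_\sigma/\rho_1,
\]
with $\omega_\sigma=0$ outside the image of $\mathcal A$.

\begin{lemma}\label{Lem_weights}
$\E Z\to1$ and $\sup_{\sigma,y}\omega_\sigma(y)\le e^{-n\Sigma+o(n)}$.
\end{lemma}
\begin{proof}
Lemma~\ref{Lem_density} gives $\E Z=\Prob(\mathcal A)$. For
$t:=(\lambda+\zeta)/\tau$, the substitution $\xi=x/t$ has
$d\xi=t^{-k-1}\norm x^2\delta_0(\ip x{\sigma-x})\,dx\,dt$. On
$\mathcal A$, $t=\lambda/\tau+o(1)$ and
$\sum_iQ_c(\xi_i,\eta_i)=n+o(n)$. The density of $g$ is
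$e^{O(\ell\log\ell)}=e^{o(n)}$. Therefore
\[
 \mu_\sigma\le e^{o(n)}\binom nk^{-1}(2\pi e)^{-n/2}
 \tau^n\lambda^{-k}G_c^{-k}F^{-(n-k)}.
\]
By (c), (d), and \eqref{Eq_D1}, $D_1\ge\Lambda_1n/C$. Thus
\eqref{Eq_constants} and \eqref{Eq_typical} give
$\rho_1\ge e^{o(n)}\mathcal D(\lambda/\tau,1/\tau)$. Dividing the two
bounds and using \eqref{Eq_Sigma} completes the proof.
\end{proof}

\subsection{The Second Moment}
\begin{proposition}\label{Prop_second}
Under \eqref{Eq_regime}, $\limsup\E Z^2\le1$.
\end{proposition}
\begin{proof}
Expand $Z^2$ as a sum over pairs $(\sigma,\sigma')$. Let $\alpha$ be the
cosine of the angle between $\bar x$ and $\bar x'$, and let $\beta$ be
that between $y$ and $y'$. A small $\eps>0$ will be fixed in Step~3.

\emph{Step 1: nearby patterns.}
Choose $\eps_0>0$ so that at most $e^{n\Sigma/2}$ patterns lie within
Hamming distance $\eps_0n$ of $\pm\sigma$. By Lemma~\ref{Lem_weights},
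such pairs contribute at most $e^{-n\Sigma/2+o(n)}\E Z=o(1)$.

If $\sigma_i\ne\sigma_i'$, then
$|\xi_i-\xi_i'|\ge\max\{|\xi_i|,|\xi_i'|\}$. For all other pairs, (c)
therefore gives $\norm{\xi\pm\xi'}^2\ge n/C$. By (a) and (b),
$1-\alpha^2\ge1/C$ and $s_{\min}(H)\ge1/C$. Hence
Lemma~\ref{Lem_density} applies, and by Lemma~\ref{Lem_transversal} the
derivative of the constraints has singular values at least $n^{-C}$.

\emph{Step 2: the remaining pairs with $\max\{|\alpha|,|\beta|\}\ge\eps$.}
Let $a'=t_0u+t_1x$ and $b'=t_2y$ be the projections of $x'$ onto
$\spn\{u,x\}$ and of $y'$ onto $\spn\{y\}$. The constraints give
$\ip{x'-a'}{y'-b'}=0$. Define $\eps_1,\eps_2$ as in
Proposition~\ref{Prop_upper}, and let $\eps_1',\eps_2'$ be the scales of
$\norm{x'-a'}/\sqrt m$ and $\norm{y'-b'}/\sqrt d$. The first three scales
lie in $[1/C,C]$, and $\eps_2'\le C$. Since
$\vol(H)=\norm{\bar x}\norm{x'-a'}$ and $\vol(Y)=\norm y\norm{y'-b'}$,
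Lemma~\ref{Lem_det} and \eqref{Eq_constants} give
\[
 \rho_2\le n^C\,\mathcal D(\eps_1,\eps_2)\,\mathcal D(\eps_1',\eps_2').
\]
Apply Lemma~\ref{Lem_thicken} with $\varrho=\eps_2'/n^3$, and round
$\ip xu,t_0,t_1,t_2$ to multiples of $\varrho$. Integrate first over $y'$
and then over $y$. The expected number of pairs with the given scales is
at most
\[
 (n/\eps_2')^C\,\sup\mathcal V(\eps_1,\eps_2;a,0)\,
 \sup\mathcal V(\eps_1',\eps_2';a',b'),
\]
where the suprema run over the centers that occur.

The first supremum is at most $e^{n\Sigma+o(n)}$. By
Lemma~\ref{Lem_volume}(i), the scales $\eps_2'$ below a small constant
contribute at most $e^{n\Sigma+o(n)}$ in total. For the other scales,
note that $t_0=O(n^{0.1})$, $t_1=\alpha+o(1)$, and $t_2=\beta+o(1)$. By
\eqref{Eq_block}, $t_0u_i=o(1)$ on $T$. Condition (c) then shows that
$|a_i'|+|b_i'|\in[1/C,C]$ for at least $n/C$ indices, so
Lemma~\ref{Lem_volume}(iii) applies. Altogether, the expected number of
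pairs is at most $e^{n(2\Sigma-\gamma)}$ for some $\gamma>0$. Their
contribution to $\E Z^2$ is $o(1)$ by Lemma~\ref{Lem_weights}.

\emph{Step 3: reduction for $|\alpha|,|\beta|<\eps$.}
For two independent reference samples, define
\[
 U:=\sqrt n\Bigl(\frac{\ip\xi{\xi'}}{s_1^2},
 \frac{\ip\eta{\eta'}}{s_2^2}\Bigr),\qquad
 V:=\frac{\sqrt n}{s_1s_2}
 \bigl(\ip{\xi'}{\eta-\zeta\xi},\ip\xi{\eta'-\zeta'\xi'}\bigr).
\]
The constraints $\ip{x'}y=\ip x{y'}=0$ say that $V=0$. They imply
$\ip\eta{\eta'}=\tau^2\ip{y_{S_0^c}}{y'}+\zeta\zeta'\ip\xi{\xi'}$. On
$\mathcal A\cap\mathcal A'$, condition (b) and \eqref{Eq_typical} thus give
\begin{equation}\label{Eq_overlap}
 \sqrt n\,\alpha=(1+o(1))U_1+o(1),\qquad
 \sqrt n\,\beta=(1+o(1))U_2+o(1).
\end{equation}
Put $L:=n^2D_2/(D_1D_1'\norm y^2\norm{y'}^2)$. Compute
$\rho_2/(\rho_1\rho_1')$ from Lemma~\ref{Lem_density} and
\eqref{Eq_constants}, and rescale the two constraints. The remaining
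contribution to $\E Z^2$ is at most $1+o(1)$ times
\begin{equation}\label{Eq_central}
 2\pi\sqrt{\delta(1-\delta)}\ \E\Bigl[
 \frac{L\,\delta_0(V)}{(1-\alpha^2)^{(m-3)/2}(1-\beta^2)^{(d+2)/2}}
 ;\ \mathcal A\cap\mathcal A',\ |\alpha|,|\beta|<\eps\Bigr].
\end{equation}
Here the expectation means integration of the density of the two samples
against $\delta_0(V)$.

Let $\mathcal B$ be the event that $\norm U\le n^{0.1}$ and that the
following quantities are within $n^{0.9}$ of their means: $|T\cap T'|$,
and all inner products, restricted to $T$ or to $T'$, among
$\sqrt n\,u,\xi,\eta,\xi',\eta'$. Let $\mathcal B_0$ be the same event
with both thresholds halved. Replacing $T,T'$ by Bernoulli subsets of
$S_0^c$ costs a factor $n^C$ in probability bounds and makes the
coordinates independent. Bernstein's inequality and \eqref{Eq_block} then
give $\Prob(\mathcal B_0^c)\le\exp(-n^{0.2}/C)$.

In the Bernoulli model, $U$ is a normalized sum of independent,
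identically distributed, centered subexponential vectors. Its covariance
tends to $I_2$ by \eqref{Eq_moments}. Fix
$\max\{\delta,1-\delta\}<\chi<\chi'<1$. For sufficiently small $\eps$,
Chernoff's bound in finitely many directions gives
\begin{equation}\label{Eq_tail}
 \Prob(\norm U\ge t)\le n^Ce^{-\chi't^2/2}\qquad(0\le t\le3\eps\sqrt n).
\end{equation}
Also $L\le n^C$ on $\mathcal A\cap\mathcal A'$. By \eqref{Eq_overlap},
$\eps$ can be fixed so that the factor multiplying $\delta_0(V)$ in
\eqref{Eq_central} is at most $n^Ce^{\chi\norm U^2/2}$.

To bound the part of \eqref{Eq_central} on $\mathcal B^c$, fix
$\sigma,\sigma'$. Use the coordinates $\xi_T$, $\eta_{S_0^c\setminus T}$
and their primed versions, which range over a product of intervals. After
multiplication by $\norm\xi^2$ and $\norm{\xi'}^2$, the equations $V=0$
have degree at most four. Their Jacobian is at least $n^{-C}$. Indeed, by
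Lemma~\ref{Lem_transversal}, any unit variation of
$(\ip{x'}y,\ip x{y'})$ is produced by a vector of norm at most $n^C$
tangent to the other four constraints. This vector lifts to the present
coordinates with $\zeta,\zeta'$ held fixed.

Contract the product of intervals by the factor $1-n^{-2}$ about the point
with $\xi=\sigma$, $\xi'=\sigma'$, and all other coordinates zero. Then
apply Lemma~\ref{Lem_thicken} with $\varrho=n^{-3}$. The balls stay
inside the product of intervals. Points of $\mathcal A\cap\mathcal A'$
move by $O(n^{-3/2})$, so the volume element, the density, and
$e^{\chi\norm U^2/2}$ change by bounded factors. The part on
$\mathcal B^c$ is therefore at most
\[
 n^C\,\E\bigl[e^{\chi\norm U^2/2};\
 \norm U\le3\eps\sqrt n,\ \mathcal B_0^c\bigr].
\]
This is $o(1)$ by H\"older's inequality and \eqref{Eq_tail}.

\emph{Step 4: the determinant factor on $\mathcal B$.}
On $\mathcal A\cap\mathcal A'\cap\mathcal B$, the space
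$\range(H)\cap x^\perp$ has an orthonormal basis within $o(1)$ of
$u,\ x'/\norm{x'}$. The vectors $y_T,y_T'$ are asymptotically orthogonal
to each other and to this basis. The diagonal entries of the matrix
$\Xi_1$ in \eqref{Eq_D2} are thus $\norm{u_T}^2+o(1)$ and $\theta+o(1)$.
Hadamard's inequality gives
\[
 \det\bigl(I_2-(\delta/\theta)\Xi_1\bigr)
 \le\bigl(1-(\delta/\theta)\norm{u_T}^2\bigr)(1-\delta)+o(1).
\]
Up to $o(1)$, the first factor also occurs in \eqref{Eq_D1}, and it is
bounded below by (d). Furthermore,
$\vol(Y_T)^2\le(\theta+o(1))\norm{y_T}^2\norm{y'}^2$ and
$\Lambda_2/\Lambda_1=1/(k-2)$. The same estimates hold for $T'$.
Substitution in \eqref{Eq_D2} yields $L\le1+o(1)$.

\emph{Step 5: the Gaussian integral.}
Condition on $T,T'$ with $|T\cap T'|=\theta^2n+o(n)$. Let $\mathcal A_0$
retain only the following consequences of
$\mathcal A\cap\mathcal A'\cap\mathcal B$, together with their
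counterparts for the other sample:
\[
 \norm\xi_\infty\le n^{0.1},\qquad
 \norm{\xi_{T\setminus T'}}^2=(1-\theta)\delta n+o(n).
\]
This event depends only on $\xi,\xi'$. Fix a small $\iota>0$, and let
$w\in\R^2$ be centered Gaussian with covariance
$\operatorname{diag}(\delta+\iota,1-\delta+\iota)$. For
$\norm U\le n^{0.1}$, relation \eqref{Eq_overlap} and completion of the
square give
\[
 (1-\alpha^2)^{-(m-3)/2}(1-\beta^2)^{-(d+2)/2}
 \le(1+o(1))\,\E_w\bigl[e^{\ip wU};\ \norm w\le2n^{0.1}\bigr].
\]
Set $\psi_n(w):=\E[\delta_0(V)e^{\ip wU};\mathcal A_0]$. It will be shown
that
\begin{equation}\label{Eq_local}
 \psi_n(w)\le Ce^{(1+o(1))\norm w^2/2}\quad(\norm w\le2n^{0.1}),\qquad
 \limsup_n\psi_n(w)\le\frac{e^{\norm w^2/2}}{2\pi}\quad(w\text{ fixed}).
\end{equation}

Independence of the coordinates gives
$\E e^{\ip wU}=e^{(1+o(1))\norm w^2/2}$ uniformly in this range. Tilt the
law by $e^{\ip wU}$, and condition on everything except
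$\eta_{T'\setminus T}$ and $\eta'_{T\setminus T'}$. On $\mathcal A_0$,
these coordinates are independent truncated normal variables with linear
tilts of size $O(n^{-0.3})$. Thus $V_1$ and $V_2$ are conditionally
independent sums of uniformly small terms. Their conditional variances
tend to a constant $v_0>0$, and their conditional densities are
log-concave.

Log-concave densities whose laws converge weakly to a nondegenerate
normal law converge uniformly \cite[Proposition 2]{CS}. By the central
limit theorem, the centered conditional density of $V$ therefore
converges uniformly to that of $N(0,v_0I_2)$. This holds along any
sequence of conditionings in $\mathcal A_0$, hence uniformly over them.
The tilted density of $V$ on $\mathcal A_0$ is consequently within $o(1)$
of a function that is bounded and Lipschitz with fixed constants. This
proves the first part of \eqref{Eq_local}.

Before tilting, $(U,V)$ converges in law to $N(0,I_4)$. Indeed, the terms
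containing $\zeta,\zeta'$ are negligible, the variances tend to one
because $|T\cap T'|=\theta^2n+o(n)$, and every covariance contains a
factor $\E\xi_i\eta_i=0$. For fixed $w$, the variables $e^{\ip wU}$ are
uniformly integrable, so $V$ converges to $N(0,I_2)$ under the tilted law
as well. The Lipschitz approximation now bounds its density on
$\mathcal A_0$ at zero by $1/(2\pi)+o(1)$. This proves \eqref{Eq_local}.

Both variances of $w$ are less than one, so the first bound in
\eqref{Eq_local} supplies an integrable majorant. The upper limit of
\eqref{Eq_central} is thus at most
\[
 \sqrt{\delta(1-\delta)}\ \E_we^{\norm w^2/2}
 =\sqrt{\frac{\delta(1-\delta)}{(1-\delta-\iota)(\delta-\iota)}}.
\]
Letting $\iota\downarrow0$ completes the proof.
\end{proof}

\subsection{Exact Growth Rates}
\begin{theorem}\label{Th_main}
Let $A\in\R^{m\times n}$ have independent standard Gaussian entries, with
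$m/n\to\delta\in(0,1)$. Let $x^*\in\R^n\setminus\{0\}$ be any
deterministic sequence of signals. If $k\ge m$ and
$k/n\to\theta\in[\delta,1)$, then
\[
 \frac1n\log N_k\to\Sigma(\delta,\theta)>0\quad\text{in probability},
 \qquad\frac1n\log\E N_k\to\Sigma(\delta,\theta).
\]
Both limits remain valid if only the critical points with
$|\ip x{x^*}|\le n^{-1/3}\norm x\norm{x^*}$ are counted.
\end{theorem}
\begin{proof}
Positivity is Lemma~\ref{Lem_saddle}(iii). Proposition~\ref{Prop_upper}
and Markov's inequality give the upper bounds. By Lemma~\ref{Lem_weights}
and Proposition~\ref{Prop_second}, $\E(Z-1)^2\to0$. Every nonzero term of
$Z$ is at most $e^{-n\Sigma+o(n)}$. By \eqref{Eq_typical}, (a), (b), and
Lemma~\ref{Lem_patterns}(i), it corresponds to a critical point
satisfying the stated angle bound, and each point is counted at most
twice. With probability tending to one, there are therefore at least
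$e^{n\Sigma-o(n)}$ such points.
\end{proof}

\begin{corollary}\label{Cor_min}
Let $A$ and $x^*$ be as in Theorem~\ref{Th_main}, and let $N_{\min}$ be
the number of local minimizers of \eqref{Eq_ratio}.
\begin{itemize}
\item[(i)] In probability,
\[
 \frac1n\log N_{\min}\to\Sigma(\delta,\delta)
 =\mathcal H(\delta)+\max_{\tau,\lambda>0}
 \bigl\{\delta\log G_0(\tau,\lambda)+(1-\delta)\log F(\tau)\bigr\}>0.
\]
\item[(ii)] There is $\gamma(\delta)>0$ such that, with probability
tending to one, at most a fraction $e^{-\gamma(\delta)n}$ of the critical
points are local minimizers.
\item[(iii)] There is $\rho(\delta)>0$ with the following property. If
$\norm{x^*}_0\le\rho(\delta)n$, then, with probability tending to one,
$x^*$ is the unique global minimizer and there are
$e^{n\Sigma(\delta,\delta)+o(n)}$ other local minimizers, all sharp and
tilt stable.
\end{itemize}
\end{corollary}
\begin{proof}
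Lemma~\ref{Lem_patterns}(ii) gives $|N_{\min}-N_m|\le1$, so the limit in
(i) follows from Theorem~\ref{Th_main}. The function
$G_0^\delta F^{1-\delta}$ attains its maximum at a point with
$\tau,\lambda>0$, since it vanishes at infinity and at $\tau=0$ and is
increasing in $\lambda$ at $\lambda=0$. At that point,
$\partial_cG_c|_{c=0}=\partial_\lambda G_0=0$. By convexity, $c=0$
attains the infimum in \eqref{Eq_Sigma} there, which proves the formula.

Keep this $(\tau,\lambda)$ in \eqref{Eq_Sigma} and increase $\theta$. The
term $\theta\mathcal H(\delta/\theta)$ has right derivative $+\infty$ at
$\theta=\delta$, and the other terms are smooth. Hence
$\Sigma(\delta,\theta)>\Sigma(\delta,\delta)$ for some
$\theta\in(\delta,1)$, which proves (ii).

With probability tending to one, $\Phi(h)\ge\sqrt n/C$ for all nonzero
$h\in\ker(A)$ \cite{GG}; see also \cite[Eq.~(2.7)]{XNTW}. By
\cite[Theorem 4.10]{LL}, a signal with at most $s$ nonzero entries is the
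unique global minimizer when the infimum of $\Phi$ on the null space
exceeds $2\sqrt s$. Together with (i), this proves (iii).
\end{proof}

\begin{remark}
For $\delta=1/2$, the choice $\tau=1.37$, $\lambda=1.19$ gives
$\Sigma(1/2,1/2)>0.44$. The support argument of \cite{TZ,LL} gives the
upper rate $\log2\approx0.69$. Since $F<1$ and $G_0\le1$,
Corollary~\ref{Cor_min}(i) shows that, for Gaussian matrices, this
argument overestimates the number of local minimizers exponentially at
every $\delta\in(0,1)$.
\end{remark}

\section*{Conclusions}
For noiseless Gaussian measurements with $m/n\to\delta\in(0,1)$, the
typical number of critical points of the ratio model has been determined
at the exponential scale for every support fraction in $[\delta,1)$ and
every deterministic nonzero signal. Sparsity can make the signal the
unique global minimizer, but it changes none of these rates. In
particular, sharpness and tilt stability do not single out the signal.

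The results count critical points and do not measure their basins of
attraction, so they do not imply that a given algorithm fails. The regime
$m=o(n)$, the endpoint $\theta=1$, and noisy data are not treated.

\end{document}
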